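# ACCELERATED REGULARIZED NEWTON METHODS WITH A MISSPECIFIED HÖLDER PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive accelerated regularized Newton method of Grapiglia and Nesterov takes as input the Hölder parameter $\nu\in[0,1]$ of the Hessian. We determine what happens when it is given another value $\alpha\in[0,1]$. Its worst-case number of iterations on composite convex problems is of order $\epsilon^{-1/b}$, where $b=\min\{2+\nu,\ (2+\alpha)(1+\nu)/(1+\alpha)\}$. For $\alpha>\nu$, the upper bound assumes a bounded set of $\epsilon$-solutions. The matching lower bounds use $\epsilon$-dependent functions of two variables and, for $\alpha\le\nu$, assume that the initial regularization constant is not too large. In particular, the known bound $\mathcal O(\epsilon^{-2/[3(1+\nu)]})$ for the universal cubic scheme is sharp, while $\alpha=0$ gives $\mathcal O(\epsilon^{-1/(2+\nu)})$ for all $\nu$ at once. With a stricter acceptance test, every $\alpha<\nu$ has a strictly better worst-case exponent than the true value, and $\alpha=0$ attains the optimal order $\epsilon^{-2/(4+3\nu)}$.

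**Key words.** second-order methods, Hölder condition, universal methods, backtracking, sharp complexity bounds

**AMS subject classifications.** 49M15, 90C25, 90C60

## 1. Introduction.

### 1.1. Motivation.

In [9], Grapiglia and Nesterov extended the accelerated cubic Newton method [12] to composite convex problems whose smooth part has a $\nu$-Hölder Hessian. Their Algorithm 3 uses regularization of degree $2+\nu$ and needs $\mathcal O(\epsilon^{-1/(2+\nu)})$ iterations. For unknown $\nu$, their Algorithm 4 uses degree 3 and has the weaker guarantee $\mathcal O(\epsilon^{-2/[3(1+\nu)]})$. Both find the regularization constant by doubling and halving. The same discrepancy appears for tensor methods [10], and it is absent without acceleration [8].

Apart from two numerical constants, the second algorithm is the first one run with the guess $\nu=1$. We therefore ask how the complexity depends on the guess. Let $\alpha$ be the guess, and write the complexity as $\epsilon^{-1/b}$. We obtain the following values of $b$.

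| | $\alpha<\nu$ | $\alpha=\nu$ | $\alpha>\nu$ |
|---|---|---|---|
| Acceptance test of [9] | $2+\nu$ | $2+\nu$ | $\frac{(2+\alpha)(1+\nu)}{1+\alpha}$ |
| Relative error test | at least $2+\nu+\frac{\nu-\alpha}{2+\alpha}$ | $2+\nu$ | $\frac{(2+\alpha)(1+\nu)}{1+\alpha}$ |

The five unqualified entries are exact. As in [9], the upper bounds in the last column require a bounded set of $\epsilon$-solutions. The lower bounds in the first two columns require that the initial regularization constant not be too large.

The loss observed in [9] is thus a property of the cubic scheme, and no better analysis can remove it. Its cause is the overestimation of $\nu$. Algorithm 3 of [9], run with the guess zero and otherwise unchanged, is universal and loses nothing.

The optimal exponent for this problem class is $b=2+3\nu/2$; see [2] for the lower bound with $\nu=1$ and [10] for the Hölder case. For $\nu=1$ it was reached, up to a logarithm, by Monteiro and Svaiter [11] using bisection. Carmon et al. [3] replaced bisection by momentum damping and obtained, for unconstrained problems, an optimal method that needs no knowledge of $\nu$. See also [1] for recent parameter-free acceleration and [5] for universal quadratic regularization without acceleration. Hence the optimal rate in our table is not new as a rate. Our contribution is the dependence on $\alpha$ under plain backtracking, together with the lower bounds.

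These lower bounds cannot come from oracle complexity, since faster methods exist. For a fixed regularization constant, a long gentle slope would suffice, as in the Huber-type examples of [7]. An adaptive method crosses such a slope in logarithmically many iterations. We add a second variable, in which the function is very stiff, and use it to make all long steps fail the acceptance test. As in the nonconvex examples of Cartis, Gould, and Toint [4], we prescribe the trajectory first and then interpolate. To our knowledge, the sharpness of the bounds for the adaptive schemes of [9] was not known, even for $\nu=1$.

### 1.2. Contents.

Section 2 describes the problem and the method. Upper bounds are proved in section 3 and lower bounds in section 4. These two sections can be read independently. The appendix contains the properties of the scaling coefficients, the acceptance tests, and the estimating functions.

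### 1.3. Notation and generalities.

We work in a finite-dimensional Euclidean space $\mathbb E$, identified with its dual. We write $\log_2^+s=\max\{0,\log_2s\}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in section 3 and may depend on $\alpha,\nu$ in section 4. The relation $a\asymp a'$ means $ca'\le a\le Ca'$.

## 2. Problem statement.

Consider the problem
$$\min_{x\in\mathbb E}\{\tilde f(x)\equiv f(x)+\varphi(x)\},$$
where $f$ is convex and twice differentiable, and $\varphi$ is proper, closed, convex, and simple. Let $x^*$ be a solution and $\tilde f^*=\tilde f(x^*)$. A point $x$ with $\tilde f(x)\le\tilde f^*+\epsilon$ is an *$\epsilon$-solution*. Denote by $R(\epsilon)$ the supremum of $\|x-x^*\|$ over such points, and let $D=\|x_0-x^*\|>0$. Define
$$H_f(\nu)=\sup\left\{\frac{\|\nabla^2f(x)-\nabla^2f(y)\|}{\|x-y\|^\nu}:\ x,y\in\operatorname{dom}\varphi,\ x\ne y\right\}.$$
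Let $Q(y;\cdot)$ be the quadratic Taylor polynomial of $f$ at $y$. If $H_f(\nu)\le L$, then on $\operatorname{dom}\varphi$
$$|f(x)-Q(y;x)|\le\tfrac L2\|x-y\|^{2+\nu},\qquad\|\nabla f(x)-\nabla_xQ(y;x)\|\le L\|x-y\|^{1+\nu}.\tag{2.1}$$

Fix $\alpha\in[0,1]$, put $p=2+\alpha$, and fix constants satisfying
$$\tfrac12\le c_1\le\min\{1,c_2\},\qquad c_2\le\tfrac23(1+\alpha).$$
Given $x_t,v_t\in\operatorname{dom}\varphi$ and $A_t\ge0$, a *trial with parameter $H>0$* finds $\tau\in(0,1]$ and $A^+$ from
$$H\tau^pA^+=c_1,\qquad(1-\tau)A^+=A_t.\tag{2.2}$$
It then sets $y=(1-\tau)x_t+\tau v_t$ and computes the minimizer $x^+$ of the convex model
$$m(x)=Q(y;x)+\frac{H\|x-y\|^p}{(1+\alpha)(2+\alpha)}+\varphi(x).$$
Put
$$r=\|x^+-y\|,\quad\lambda=\frac{Hr^\alpha}{1+\alpha},\quad\Delta=\nabla f(x^+)-\nabla_xQ(y;x^+),\quad g=\lambda(y-x^+)+\Delta.\tag{2.3}$$
The optimality condition for $x^+$ gives $g\in\partial\tilde f(x^+)$. We consider two acceptance tests:
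$$\langle g,y-x^+\rangle\ge\left(\frac{c_2}H\right)^{\frac1{1+\alpha}}\|g\|^{\frac{2+\alpha}{1+\alpha}},\tag{D}$$
$$\|\Delta\|\le\tfrac13\lambda r.\tag{E}$$
The first is the descent test of [9]. The second is a relative error test in the spirit of [11]. By Lemma A.2, (E) implies (D).

---

**Algorithm 1** Accelerated regularized Newton method with guess $\alpha$.

**Step 0.** Fix one of the tests (D), (E). Take $x_0\in\operatorname{dom}\varphi$ and $H_0>0$. Put $\psi_0(x)=\frac1p\|x-x_0\|^p$, $v_0=x_0$, $A_0=0$, and $t=0$.

**Step 1.** Perform trials with $H=H_t,2H_t,4H_t,\dots$ until the test holds. Denote the accepted values of $H,\tau,A^+,y,x^+,r,g$ by $M_t,\tau_t,A_{t+1},y_t,x_{t+1},r_t,g_t$.

**Step 2.** Put $a_t=A_{t+1}-A_t$ and $H_{t+1}=M_t/2$.

**Step 3.** Let $v_{t+1}$ minimize
$$\psi_{t+1}(x)=\psi_t(x)+a_t[f(x_{t+1})+\langle\nabla f(x_{t+1}),x-x_{t+1}\rangle+\varphi(x)].$$

**Step 4.** Increase $t$ by one and return to Step 1.

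---

With test (D) and $c_1=c_2=\frac12$, this is Algorithm 3 of [9] with $\sigma_p=0$ and with $\alpha$ entered in place of $\nu$. With test (D), $\alpha=1$, $c_1=\frac34$, and $c_2=\frac43$, it is Algorithm 4 of [9].

Let $T(\epsilon)$ be the least $T$ such that some trial point of iterations $0,\dots,T-1$, accepted or not, is an $\epsilon$-solution. Define
$$b(\alpha,\nu)=\min\left\{2+\nu,\ \frac{(2+\alpha)(1+\nu)}{1+\alpha}\right\}.$$
The minimum equals its first term exactly when $\alpha\le\nu$.

## 3. Upper complexity bounds.

In this section $H_f(\nu)\le L$, with $L>0$. By Lemma A.2 and (2.1), under either test,
$$\text{every rejected trial has }r>0\text{ and }Hr^\alpha<6Lr^\nu.\tag{3.1}$$

Let $t_0$ be the first iteration containing a rejection, and put
$$N_0=2+\log_2^+(H_0D^p/\epsilon).$$
For $1\le t\le t_0$ we have $A_t\ge c_1/M_{t-1}\ge2^{t-2}/H_0$, so Lemma A.3 gives $\tilde f(x_t)-\tilde f^*\le2^{1-t}H_0D^p$. Hence either some $x_t$ with $t\le N_0$ is an $\epsilon$-solution, or $t_0\le N_0-1$. The proofs below need to treat only the second case.

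### 3.1. Underestimated parameter.

For $\alpha<\nu$, (3.1) says that only long steps are rejected. The next lemma excludes long steps when $\tilde f$ is close to a nearly constant affine minorant at some point near $y$.

**Lemma 3.1.** *Let $\alpha\le\nu$. Suppose that a trial is rejected and that, for some $\bar x\in\operatorname{dom}\varphi$, affine function $\ell\le\tilde f$, and $\varrho>0$,*
$$\|\bar x-y\|\le\varrho,\qquad\tilde f(\bar x)-\ell(\bar x)\le H\varrho^p,\qquad\|\nabla\ell\|\le H\varrho^{p-1}.\tag{3.2}$$
*Then $H<96L\varrho^{\nu-\alpha}$.*

*Proof.* Otherwise $H\ge6L(16\varrho)^{\nu-\alpha}$. By (2.1), for $x\in\operatorname{dom}\varphi$ with $\|x-y\|\le16\varrho$,
$$\tilde f(x)+\tfrac H{12}\|x-y\|^p\le m(x)\le\tilde f(x)+H\|x-y\|^p.$$
Thus $m(\bar x)\le\ell(y)+3H\varrho^p$. On the sphere $\|x-y\|=16\varrho$ we have
$$m(x)\ge\ell(y)+\left(\tfrac{256}{12}-16\right)H\varrho^p>m(\bar x).$$
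Since $m$ is convex, its minimizer lies inside this sphere. Therefore $Hr^\alpha\ge6Lr^\nu$, contradicting (3.1). ∎

**Theorem 3.2.** *Let $\alpha\le\nu$. With either test, Step 1 always terminates, and some $x_t$ with*
$$t\le N_0+72\left(LD^{2+\nu}/\epsilon\right)^{\frac1{2+\nu}}$$
*is an $\epsilon$-solution.*

*Proof.* For any trial of iteration $t$, take $\bar x=(1-\tau)x_t+\tau x^*$ and $\ell\equiv\tilde f^*$. By Lemma A.3 and (2.2),
$$\|\bar x-y\|=\tau\|v_t-x^*\|\le2\tau D,\qquad\tilde f(\bar x)-\tilde f^*\le\frac{A_t(\tilde f(x_t)-\tilde f^*)}{A^+}\le\frac{D^p}{2A^+}\le H(\tau D)^p.$$
Lemma 3.1 with $\varrho=2\tau D$ shows that a rejected trial satisfies
$$H<\Gamma\tau^{\nu-\alpha},\qquad\Gamma=192LD^{\nu-\alpha}.$$
In particular, Step 1 terminates.

Define $W_t=M_t/\tau_t^{\nu-\alpha}$. If iteration $t$ contains a rejection, then $M_t/2$ was rejected, and Lemma A.1(a) gives $W_t\le2\sqrt2\,\Gamma$. If $t\ge1$ and it contains none, then $M_t=M_{t-1}/2$, and Lemma A.1(c) gives
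$$W_t\le\tfrac45W_{t-1}.\tag{3.3}$$
Hence $W_t\le3\Gamma$ for all $t\ge t_0$.

By (2.2), $\tau_t^{2+\nu}A_{t+1}=c_1/W_t$. Lemma A.1(b) now yields
$$A_{t+1}^{\frac1{2+\nu}}-A_t^{\frac1{2+\nu}}\ge\tfrac13(2W_t)^{-\frac1{2+\nu}}.\tag{3.4}$$
Summing and applying Lemma A.3, we get
$$\tilde f(x_{t_0+j})-\tilde f^*\le576\,LD^{2+\nu}(3/j)^{2+\nu}.$$
This is at most $\epsilon$ for $j\ge72(LD^{2+\nu}/\epsilon)^{1/(2+\nu)}$. ∎

*Remark 3.3.* For $\alpha=0$ the theorem applies to every $\nu$, so its bound may be minimized over $\nu\in[0,1]$. No assumption on level sets is needed. The first $t$ iterations contain $2t+\log_2(H_t/H_0)$ trials, and the proof gives $H_t\le\max\{H_0,288LD^{\nu-\alpha}\}$.

### 3.2. Overestimated parameter.

For $\alpha>\nu$ it is the short steps that can be rejected. Here we follow the argument given for $\alpha=1$ in [9, Theorem 4.2].

**Theorem 3.4.** *Let $\alpha>\nu$ and $\max\{D,R(\epsilon)\}\le R$. With either test,*
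$$T(\epsilon)\le N_0+72\left(LR^{2+\nu}/\epsilon\right)^{1/b(\alpha,\nu)}.$$

*Proof.* By [9, Lemma A.5], every subgradient of $\tilde f$ at a point that is not an $\epsilon$-solution has norm at least $\epsilon/R(\epsilon)$. So, until an $\epsilon$-solution appears, (2.1) and (3.1) give $\epsilon/R\le\|g\|\le7Lr^{1+\nu}$ for each rejected trial. Using (3.1) again,
$$H<\Gamma'\equiv42L(LR/\epsilon)^{\frac{\alpha-\nu}{1+\nu}}.$$
Up to that moment, Step 1 terminates and $M_t\le2\Gamma'$ for $t\ge t_0$. By (2.2) and Lemmas A.1(b) and A.3,
$$\tilde f(x_{t_0+j})-\tilde f^*\le2\Gamma'R^p(3/j)^p=84\,\epsilon\left(LR^{2+\nu}/\epsilon\right)^{\frac{1+\alpha}{1+\nu}}(3/j)^p.$$
The claim follows. ∎

### 3.3. Underestimated parameter and the relative error test.

Under test (E), the unused slack of the estimating functions controls the lengths of the accepted steps, as in [11]. However, $M_t$ is determined by a rejected trial, which starts from a different point $y$. We show that this point lies near the segment joining the next two iterates. Convexity along consecutive iterates is used for a related purpose in [6].

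**Theorem 3.5.** *Let $\alpha<\nu$. With test* (E), *some $x_t$ with*
$$t\le N_0+C\left(LD^{2+\nu}/\epsilon\right)^{1/\hat b},\qquad\hat b=2+\nu+\frac{\nu-\alpha}{2+\alpha},$$
*is an $\epsilon$-solution.*

*Proof.* Let $\delta_t$ and $B_t$ be as in Lemma A.3. Test (E) gives
$$\langle g_t,y_t-x_{t+1}\rangle\ge\tfrac13M_tr_t^p,\qquad\|g_t\|\le\tfrac43M_tr_t^{p-1}.$$
Hence, by (A.1) and (2.2),
$$r_t\le C\tau_t\delta_t^{1/p},\quad\|v_{t+1}-v_t\|\le C\delta_t^{1/p},\quad a_t\|g_t\|\le C\delta_t^{(p-1)/p},\quad A_tB_t\le\delta_t.\tag{3.5}$$

Call $t$ a *peak* if iteration $t$ contains a rejection and $M_{t+1}\le M_t$. Fix a peak and put $d=(\delta_t+\delta_{t+1})^{1/p}$. Let $\tau,A^+,y$ belong to the rejected trial $H=M_t/2$. Then
$$y=(1-\theta)y_t+\theta v_t,\qquad\theta=1-A_{t+1}/A^+.$$
Lemma A.1(a) gives $0\le\theta\le\tau\le\sqrt2\tau_t$, and Lemma A.1(e) gives $\theta\le\tau_{t+1}$. Thus the point
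$$\bar x=x_{t+1}+\frac\theta{\tau_{t+1}}(x_{t+2}-x_{t+1})$$
lies on the segment $[x_{t+1},x_{t+2}]$. By the definition of $y_{t+1}$,
$$y-\bar x=(1-\theta)(y_t-x_{t+1})+\theta(v_t-v_{t+1})+\frac\theta{\tau_{t+1}}(y_{t+1}-x_{t+2}).$$
So (3.5) gives $\|y-\bar x\|\le C\tau_td$.

Take $\ell(x)=\tilde f(x_{t+2})+\langle g_{t+1},x-x_{t+2}\rangle$. The convex function $\tilde f-\ell$ equals $0$ at $x_{t+2}$ and $B_{t+1}$ at $x_{t+1}$. Therefore
$$\tilde f(\bar x)-\ell(\bar x)\le d^p/A_{t+1}\le4H(\tau_td)^p.$$
Since $a_t^p=c_1A_{t+1}^{p-1}/M_t$ and $M_{t+1}\le M_t$, we have $a_{t+1}\ge a_t$. Consequently,
$$\|\nabla\ell\|\le Cd^{p-1}/a_t\le CH(\tau_td)^{p-1}.$$
Hence (3.2) holds for every $\varrho>C\tau_td$. With $q=p/(\nu-\alpha)\ge2$, Lemma 3.1 gives
$$W_t^q\le(CL)^q(\delta_t+\delta_{t+1})\quad\text{at every peak }t.\tag{3.6}$$

Next, every $t\ge t_0$ satisfies $W_t\le(4/5)^{|t-s|}W_s$ for some peak $s$.

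- If iteration $t$ has no rejection, take the last earlier iteration $s$ that has one. It is a peak, and (3.3) applies.
- If iteration $t$ has a rejection but is not a peak, then $M_{t+1}\ge2M_t$. So iteration $t+1$ has a rejection, $\tau_{t+1}\le\tau_t$, and $W_{t+1}\ge2W_t$. Since $W_i\le3\Gamma$ for $i\ge t_0$, moving forward we reach a peak.

As $\sum_{i\in\mathbb Z}(4/5)^{q|i|}\le5$ and $\sum_t\delta_t\le D^p/2$, (3.6) implies
$$\sum_{t\ge t_0}W_t^q\le5(CL)^qD^p.$$
Thus at least half of the indices $t_0\le t<t_0+j$ have $W_t\le CLD^{\nu-\alpha}j^{-1/q}$. Summing (3.4) and using Lemma A.3, we obtain $\tilde f(x_{t_0+j})-\tilde f^*\le CLD^{2+\nu}j^{-\hat b}$. ∎

## 4. Lower complexity bounds.

**Theorem 4.1.** *For all $\alpha,\nu\in[0,1]$ there is $c>0$ with the following property. Let Algorithm 1 use test* (D), *or either test if $\alpha\ge\nu$. Let $L,R,H_0>0$, and in the case $\alpha\le\nu$ assume $H_0\le cLR^{\nu-\alpha}$. Then, for every sufficiently small $\epsilon>0$, there are a convex $f\in C^2(\mathbb R^2)$ and a point $x_0$ such that, with $\varphi=0$,*
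$$H_f(\nu)\le L,\qquad\max\{D,R(\epsilon)\}\le R,\qquad T(\epsilon)\ge c\left(LR^{2+\nu}/\epsilon\right)^{1/b(\alpha,\nu)}.$$

Replacing $f(x)$ by $L'R'^{\,2+\nu}f(x/R')$, $x_0$ by $R'x_0$, and $H_0$ by $L'R'^{\,\nu-\alpha}H_0$ only rescales the trajectory. It therefore suffices to obtain
$$H_f(\nu)\le C,\qquad\max\{D,R(\epsilon)\}\le3,\qquad T(\epsilon)\ge c\,\epsilon^{-1/b(\alpha,\nu)},\tag{4.1}$$
assuming $H_0\le1$ when $\alpha\le\nu$. From now on $H_0$ is fixed and $\mu=2\epsilon$ is sufficiently small.

### 4.1. The limit process.

Write $x=(w,z)$ and take $x_0=(0,z_0)$ with $|z_0|\le1$. In the region visited by the method, our functions have the form $-\mu w+\frac\Lambda2z^2+k(z)$. We first describe the trajectory in the limit $\Lambda\to\infty$.

For $H>0$ and $u\in\mathbb R$, let $\lambda=\lambda(H,u)$ be the unique positive solution of
$$(1+\alpha)\lambda=H(u^2+\mu^2/\lambda^2)^{\alpha/2}.$$
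Implicit differentiation gives, for $u>0$,
$$0\le\partial_H\lambda\le\lambda/H,\qquad0\le\partial_u\lambda\le\lambda/u.\tag{4.2}$$

Let $e:\mathbb R\to\mathbb R$ be a Lipschitz function with compact support not containing $0$. The *limit process* is Algorithm 1 in which a trial at $y=(w,u)$ returns
$$x^+=(w+s,0),\qquad g=(-\mu,\gamma),\qquad\text{where }s=\mu/\lambda,\quad\gamma=\lambda u-e(u),\tag{4.3}$$
and $g_t$ replaces $\nabla f(x_{t+1})$ in Step 3. The formulas for $\lambda$ and $g$ in (2.3) hold with $r=(s^2+u^2)^{1/2}$ and $\Delta=(0,-e(u))$. The left-hand side of (D) is $\mu s+\gamma u$. We denote the accepted values of $u,\gamma$ by $u_t,\gamma_t$.

For $t\ge1$,
$$v_t=x_0-\frac{S_t}{\|S_t\|^{\alpha/(1+\alpha)}},\qquad S_t=\sum_{i<t}a_ig_i=(-\mu A_t,Z_t).\tag{4.4}$$
Let $\zeta_t$ be the second coordinate of $v_t$. Every trial of iteration $t$ has $u=\tau\zeta_t$.

Finally, put
$$\omega_t=(\mu A_t)^{\frac1{1+\alpha}},\qquad\omega^+=(\mu A^+)^{\frac1{1+\alpha}},\qquad s_H=\left(\frac{(1+\alpha)\mu}H\right)^{\frac1{1+\alpha}}.$$
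From $sr^\alpha=s_H^{1+\alpha}$ and (2.2),
$$s\le s_H\le r,\qquad s_H=\left(\frac{1+\alpha}{c_1}\right)^{\frac1{1+\alpha}}\tau^{\frac{2+\alpha}{1+\alpha}}\omega^+\in[\tau^2\omega^+,\ 3\tau\omega^+].\tag{4.5}$$

**Lemma 4.2.** *Suppose that the limit process completes $T$ iterations in which every trial has $\omega^+\le\frac15$, every accepted trial satisfies the test in use strictly, and every rejected trial violates* (D). *Put*
$$K(z)=-\int_0^z\frac{e'(u)}u\,du,$$
*and let $[K]_\nu$ be its $\nu$-Hölder constant. Then there is a convex $f\in C^2(\mathbb R^2)$ with $H_f(\nu)\le\max\{2\mu,[K]_\nu\}$, $\max\{D,R(\epsilon)\}\le3$, and $T(\epsilon)>T$.*

*Proof.* Define $k$ by $k''=K$ and $k(0)=k'(0)=0$. Differentiation shows that $k'(u)-uk''(u)=e(u)$. Define $h$ by $h(w)=-\mu w$ for $w\le1$ and $h''(w)=2\mu\max\{0,1-|w-2|\}$. Let
$$f(w,z)=h(w)+\tfrac\Lambda2z^2+k(z).$$
The bound on $H_f(\nu)$ holds for every $\Lambda$. Since $K$ is bounded, for large $\Lambda$ the function $f$ is convex with minimizer $(2,0)$. As $h(1)-h(2)=h(3)-h(2)=\frac23\mu>\epsilon$, all $\epsilon$-solutions then lie in $(1,3)\times[-1,1]$.

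In the limit process, the first coordinate of $v_t$ is at most $\omega_t$ by (4.4). If that of $x_t$ is at most $4\omega_t$, then by (4.5) those of $y$ and $x^+$ are at most
$$4(1-\tau)\omega_t+\tau\omega_t+3\tau\omega^+\le4\omega^+.$$
By induction, they never exceed $\frac45$.

We claim that, as $\Lambda\to\infty$, the finitely many trials of the first $T$ iterations on $f$ converge to those of the limit process. Assume inductively that a trial has the same $H$ and $\tau$ as in the limit process and that its point $y=(w,u)$ converges to the corresponding one. Comparing $m(x^+)$ with $m(w,0)$ shows that $x^+=(w^+,z^+)$ stays bounded and $z^+\to0$. The optimality conditions give $\lambda(w^+-w)=\mu$ and
$$\partial_zf(x^+)=\lambda(u-z^+)-k'(u)-k''(u)(z^+-u)+k'(z^+).$$
Their limit is (4.3). The tests are decided by strict inequalities, so the outcome is the same for large $\Lambda$. The points $v_t$ converge by (4.4), which proves the claim. For large $\Lambda$, all these trial points thus have $w<1$, and none is an $\epsilon$-solution. ∎

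### 4.2. Proof of Theorem 4.1 for $\alpha<\nu$.

We keep $v_t$ far from the axis $z=0$. Every accepted step returns to the axis with a gradient too small to move $v_t$ appreciably.

*The trajectory.* Let $z_0=1$ and $\rho=\mu^{1/(2+\nu)}$. Choose $n\ge1$ such that
$$M\equiv2^{-n}H_0\in(\tfrac12\rho^{\nu-\alpha},\ \rho^{\nu-\alpha}].$$
We prescribe
$$M_t=\max\{2^{-t}H_0,M\},\qquad g_t=(-\mu,\mu).$$
This determines $A_t,\tau_t,\zeta_t$, and $u_t=\tau_t\zeta_t$.

Let $T$ be the last index with $\omega_T\le\frac1{120}$. By Lemma A.1(d), $\mu A_{n+1}\le8\mu/M\le16\rho^p$, so $T>n$. By Lemma A.1(b), each iteration increases $A_t^{1/p}$ by at most $M^{-1/p}$. Hence
$$T+1\ge(MA_{T+1})^{1/p}\ge c/\rho.\tag{4.6}$$

For $t<T$, (4.4) shows that $\zeta_t$ decreases and lies in $[\frac12,1]$. The numbers $\tau_t$ decrease too, by Lemma A.1(d) and (2.2). The same lemma gives
$$u_n>\tfrac14,\qquad u_{t-1}-u_t\ge2^{-t}/96\quad(1\le t\le n).$$
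For $n<t<T$ we have $\tau_t^p=c_1/(MA_{t+1})\ge60\rho^p$, so $u_t\ge\rho$.

*The function $e$.* Let $N$ be the piecewise linear function on $[\rho,1]$ with $N(u_t)=M_t$ for $t\le n$ and $N=M$ on $[\rho,u_n]$. Then $M\le N\le1$ and $0\le N'\le96$. Put
$$e(u)=u\,\lambda(N(u),u)-\mu,\qquad\rho\le u\le1.$$
Extend $e$ linearly to the value zero at $\rho/2$ and at $2$, and by zero elsewhere.

On $[\rho,1]$ we have $s_{N(u)}\le s_M\le\rho\le u$, so $\lambda(N(u),u)\le N(u)u^\alpha$. By (4.2),
$$|e'(u)|\le2N(u)u^\alpha+N'(u)u^{1+\alpha}.$$
This is at most $2u^\nu$ on $[\rho,\frac14]$ and at most $98$ on $[\frac14,1]$. Also $|e(\rho)|\le2\rho^{1+\nu}$ and $|e(1)|\le2$. Thus $|K'(u)|\le Cu^{\nu-1}$ for $u>0$. Since $\nu>0$, it follows that $[K]_\nu\le C$.

*The tests.* We check by induction that the process follows the prescribed trajectory. The trials to consider are $H=M_t$ and, for $t>n$, $H=M/2$. By Lemma A.1(a), they have $\omega^+\le\frac1{60}$ and $u\in[\rho,1]$. Hence $s_H\le u/10$ by (4.5).

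For $H=M_t$, the definition of $e$ gives $\gamma=\mu$. The left-hand side of (D) exceeds $\mu u\ge10\mu s_H$, while the right-hand side is at most $\sqrt2\mu s_H$. The trial is accepted strictly.

For $H=M/2$, put $P=Hu^{1+\alpha}/(1+\alpha)$. Then
$$u\lambda(H,u)\le1.01P,\qquad u\lambda(N(u),u)\ge2P,\qquad\mu\le0.1P.$$
So $\gamma<-0.8P$ and $\mu s+\gamma u<0$. The trial violates (D).

Lemma 4.2 and (4.6) now give (4.1). ∎

### 4.3. Proof of Theorem 4.1 for $\alpha\ge\nu$.

There are two phases. In the first, $u<0$, all trials are accepted, and $A_t$ grows to order $1/\mu$. In the second, $u>0$, and among the trials performed only those with $u$ in a narrow window are accepted.

Put $\rho=\mu^{1/(1+\nu)}$ and $\eta=\frac1{200}$. For small $\mu$ we have $H_0\le\rho^{\nu-\alpha}$. Choose $M=2^jH_0$, with an integer $j\ge0$, in $[\rho^{\nu-\alpha},2\rho^{\nu-\alpha})$. Then $s_M\ge\rho/2$.

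*The coefficients.* Consider the coefficients generated by $M_t=2^{-t}H_0$, and let $n$ be the last index with $\omega_{n+1}\le\frac1{100}$. We prescribe these $M_t$ for $t\le n$, and $M_t=M$ afterward. Lemma A.1(d) gives
$$\sqrt2<\omega_{t+1}/\omega_t<5\quad(1\le t\le n),\qquad\omega_{n+1}>\tfrac1{500}.$$
So $A_{n+1}\asymp1/\mu$, and (2.2) yields
$$\tau_*\equiv\tau_{n+1}\asymp\rho^{\frac{1+\alpha}{2+\alpha}}=\mu^{1/b(\alpha,\nu)}.$$
We run $T=n+1+\lfloor1/(200\tau_*)\rfloor$ iterations, which is the number required in (4.1).

*First phase.* We prescribe
$$\zeta_t=-\eta\,\omega_{t+1}/\tau_t\quad(0\le t\le n),\qquad\zeta_{n+1}=\zeta_*\equiv\eta\rho/\tau_*.$$
Thus $u_t=-\eta\omega_{t+1}$ for $t\le n$, and $z_0=-\eta\omega_1$, where $\omega_1=(c_1\mu/H_0)^{1/(1+\alpha)}\ge\rho/2$. Since $\zeta_*\asymp\rho^{1/(2+\alpha)}$, both $\zeta_*$ and $z_0/\zeta_*$ tend to zero with $\mu$. Therefore
$$|z_0|\le\zeta_*\le1,\qquad|\zeta_t-z_0|\le10\eta\omega_t\quad(1\le t\le n+1).$$

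Writing $Z_t=\mu A_t\xi_t$, equation (4.4) becomes
$$z_0-\zeta_t=\omega_t\,\xi_t(1+\xi_t^2)^{-\frac{\alpha}{2(1+\alpha)}}.$$
It has a solution with $|\xi_t|\le20\eta$. With $Z_0=0$, the prescribed $\zeta_t$ are produced by $\gamma_t=(Z_{t+1}-Z_t)/a_t$. Since $a_t>A_t$, we have $|\gamma_t|\le60\eta\mu$. Accordingly, set
$$e(u_t)=u_t\,\lambda(M_t,u_t)-\gamma_t,\qquad0\le t\le n.$$
In these trials $r\ge\omega_{t+1}/4$ by (4.5), and $\lambda r\ge\mu$. Hence
$$\frac{|e(u_t)|}{\lambda r}\le\frac{|u_t|}r+\frac{|\gamma_t|}\mu\le64\eta<\frac13.$$
By Lemma A.2, both tests hold strictly. Moreover, $s\ge r/2$, so $\lambda r\le2\mu$ and $|e(u_t)|\le\mu$.

*Second phase.* Set
$$e(u)=u\,\lambda(M,u)\ \text{ on }[0.9\eta\rho,\ \eta\rho],\qquad e(u)=5\mu\ \text{ on }[1.2\eta\rho,\ 1].$$
We show by induction that each iteration $n<t<T$ accepts $H=M$, with $\gamma_t=0$.

For these $t$ we have $\tau_t\le\tau_*$. So $A_{t+1}\le1.01A_{n+1}$ by the choice of $T$, and $\tau_t\ge0.99\tau_*$ by (2.2). Since $Z_t=Z_{n+1}$, (4.4) shows that $\zeta_t-z_0$ lies between $0.99(\zeta_*-z_0)$ and $\zeta_*-z_0$. Hence $0.98\zeta_*\le\zeta_t\le\zeta_*$, and the trial $H=M$ has
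$$0.97\eta\rho\le u\le\eta\rho.$$
For this trial $\gamma=0$ and $|e(u)|/(\lambda r)=u/r\le u/s_M\le2\eta$. Both tests hold strictly.

Now consider a trial with $H\le M/2$. For $H=M/2$, (2.2) and Lemma A.1(a) give
$$(\tau/\tau_t)^p=\frac{2(1-\tau)}{1-\tau_t}\ge2(1-\sqrt2\tau_*)\ge1.25^3.$$
By monotonicity, every such trial has $\tau\ge1.25\tau_t$, and so $u\in[1.2\eta\rho,1]$.

By (4.5), the ratio $u/s_H$ does not increase when $H$ decreases. Thus $u\le2\eta s_H\le2\eta r$, which gives $u\le s$ and $\lambda u\le\mu$. Consequently $\gamma\le-4\mu$. The left-hand side of (D) is less than $\mu s_H$. The right-hand side is at least $4\mu s_H$, because $c_2\ge(1+\alpha)/4$. The trial violates (D), and the induction is complete.

By Lemma A.1(a) and (d), all trials in both phases have $A^+\le5A_{n+1}$. Hence $\omega^+\le\frac1{20}$.

*The Hölder constant.* Give $e$ the value zero at the four points $2u_n$, $u_0/2$, $\eta\rho/2$, and $2$. Interpolate linearly on the gaps, and put $e=0$ outside $[2u_n,2]$.

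On $[0.9\eta\rho,\eta\rho]$ we have $s\ge r/2\ge\rho/4$, so $\lambda(M,u)\le4\mu/\rho$. By (4.2), $0\le e'\le8\mu/\rho$ there. Everywhere $|e|\le5\mu$, and on each nonconstant linear piece the ratio of the larger to the smaller endpoint, in absolute value, is at least $1.2$. Therefore
$$|e'(u)|\le C\mu/|u|,\qquad e(u)=0\ \text{ for }|u|\le\eta\rho/4.$$
It follows that $K$ has Lipschitz constant at most $C\mu/\rho^2$ and oscillation at most $C\mu/\rho$. Hence $[K]_\nu\le C\mu/\rho^{1+\nu}=C$, and Lemma 4.2 gives (4.1). ∎

*Remark 4.3.* For $\alpha=0$ and $c_2=\frac12$, test (D) is equivalent to $\|\Delta\|\le\lambda r$. It differs from (E) only in the factor $\frac13$. For $\nu>0$, Theorems 3.2, 3.5, and 4.1 show that this factor changes the exponent from exactly $2+\nu$ to the optimal $2+3\nu/2$.

## 5. Conclusion.

Under the assumptions of Theorems 3.2, 3.4, and 4.1, we have found the exact worst-case exponent of the adaptive schemes of [9], run with $\sigma_p=0$, for every pair of assumed and true Hölder parameters. Overestimating the parameter costs a power of $1/\epsilon$, even in two variables and with either acceptance test. Underestimating it costs nothing with the original test and gains a power of $1/\epsilon$ with the relative error test. Within this family, $\alpha=0$ therefore has the best guarantee even when $\nu$ is known.

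One entry of the table remains undetermined: we have not proved that Theorem 3.5 is sharp for $0<\alpha<\nu$. Our lower bounds also concern the doubling and halving rule, and do not cover arbitrary rules for selecting $M_t$.

## Appendix A. Auxiliary results.

We begin with the scaling coefficients.

**Lemma A.1.**

(a) *For fixed $A_t$, the numbers $\tau$ and $A^+$ are nonincreasing in $H$. Halving $H$ multiplies $\tau$ by at most $\sqrt2$ and $A^+$ by at most $2$.*

(b) *For $q\in[2,3]$, we have $\frac13\tau_tA_{t+1}^{1/q}\le A_{t+1}^{1/q}-A_t^{1/q}\le\tau_tA_{t+1}^{1/q}$.*

(c) *If $M_t=M_{t-1}/2$, then $\frac58\tau_{t-1}\le\tau_t<\frac45$.*

(d) *If $t\ge1$ and $M_i=2^{-i}H_0$ for $i\le t$, then $\tau_t>\frac12$, $2A_t<A_{t+1}<5A_t$, and $\tau_{t-1}-\tau_t\ge2^{-t}/48$.*

(e) *If $M_{t+1}\le M_t$, then the trial $H=M_t/2$ at iteration $t$ has $A^+\le A_{t+2}$.*

*Proof.* (a) Monotonicity follows from $H\tau^pA_t=c_1(1-\tau)$ and (2.2). Halving $H$ doubles $\tau^pA^+$, and neither factor decreases.

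(b) Use $\tau/q\le1-(1-\tau)^{1/q}\le\tau$.

(c) By (2.2), $\tau_t^p=2(1-\tau_t)\tau_{t-1}^p$. So $\tau_t^3\le2(1-\tau_t)$, which forces $\tau_t<\frac45$. Then $\tau_t/\tau_{t-1}\ge(2/5)^{1/2}>\frac58$.

(d) We have $\tau_0=1$. By the recursion in (c), $\tau_t\le\frac12$ would imply $\tau_{t-1}\le\tau_t$. Thus $\frac12<\tau_t<\frac45$ by induction, which gives the bounds on $A_{t+1}/A_t$.

From $a_t^p=c_1A_{t+1}^{p-1}/M_t$ we get $a_t\ge2a_{t-1}$. Hence $a_t-A_t=(2\tau_t-1)A_{t+1}$ is nondecreasing, and so is at least $c_1/H_0$. Since $A_{t+1}\le8\cdot2^tc_1/H_0$, it follows that $2\tau_t-1\ge2^{-t}/8$. Finally,
$$\tau_{t-1}/\tau_t=(2-2\tau_t)^{-1/p}\ge1+\tfrac13(2\tau_t-1).$$

(e) By (a), we may assume $M_{t+1}=M_t$. Then $\tau_{t+1}^3\le1-\tau_{t+1}$, so $\tau_{t+1}<0.7$ and
$$a_t/a_{t+1}=(1-\tau_{t+1})^{(p-1)/p}\ge0.3^{2/3}>\sqrt2-1.$$
Therefore the increasing function $A\mapsto(A-A_t)A^{-(p-1)/p}$ is at least $(2c_1/M_t)^{1/p}$ at $A_{t+2}$. It takes exactly this value at $A^+$. ∎

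The next lemma uses only the formulas for $\lambda$ and $g$ in (2.3), so it also applies to the limit process.

**Lemma A.2.** *Test* (E) *implies* (D). *If* (E) *is strict, then so is* (D).

*Proof.* If $r=0$, then (E) gives $g=0$. Otherwise write $\|\Delta\|=\sigma\lambda r$ with $\sigma\le\frac13$. The angle between $g$ and $y-x^+$ is acute and has sine at most $\sigma$. Thus $\langle g,y-x^+\rangle\ge\sqrt{1-\sigma^2}\,r\|g\|$. Since $0<\|g\|\le(1+\sigma)\lambda r$,
$$\left(\frac{c_2\|g\|}H\right)^{\frac1{1+\alpha}}\le\left(\tfrac23(1+\sigma)\right)^{1/2}r\le\sqrt{1-\sigma^2}\,r.$$
The last inequality is strict for $\sigma<\frac13$. ∎

The last lemma is the estimating sequence argument of [9, 12], with the discarded terms retained. It does not use Hölder continuity.

**Lemma A.3.** *Let $\Phi_t=\min\psi_t-A_t\tilde f(x_t)$, $\delta_t=\Phi_{t+1}-\Phi_t$, and*
$$B_t=\tilde f(x_t)-\tilde f(x_{t+1})-\langle g_t,x_t-x_{t+1}\rangle.$$
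*With either test,*
$$\delta_t\ge A_tB_t+\tfrac1{25}A_{t+1}\langle g_t,y_t-x_{t+1}\rangle+10^{-3}\|v_{t+1}-v_t\|^p,\tag{A.1}$$
*and all three terms are nonnegative. Moreover,*
$$\sum_{i<t}\delta_i\le\tfrac12D^p,\qquad A_t(\tilde f(x_t)-\tilde f^*)\le\tfrac12D^p,\qquad\|v_t-x^*\|\le2D.$$

*Proof.* The function $\psi_0$ is uniformly convex of degree $p$ with parameter $2^{-\alpha}$ [12, Lemma 4], and $\psi_t-\psi_0$ is convex. Hence
$$\psi_t(x)\ge\min\psi_t+\frac{2^{-\alpha}}p\|x-v_t\|^p.\tag{A.2}$$
Since $g_t-\nabla f(x_{t+1})\in\partial\varphi(x_{t+1})$, the bracket in Step 3 is at least $\tilde f(x_{t+1})+\langle g_t,x-x_{t+1}\rangle$. Put $d=v_{t+1}-v_t$. Using (A.2) and $A_tx_t+a_tv_t=A_{t+1}y_t$, we get
$$\delta_t\ge A_tB_t+A_{t+1}\langle g_t,y_t-x_{t+1}\rangle+a_t\langle g_t,d\rangle+\frac{2^{-\alpha}}p\|d\|^p.$$
By Young's inequality and $\frac23\sqrt2/0.99<0.96$,
$$a_t\langle g_t,d\rangle+0.99\,\frac{2^{-\alpha}}p\|d\|^p\ge-0.96\,(a_t\|g_t\|)^{\frac p{p-1}}.$$
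By (2.2), (D), and $c_1\le c_2$, we have $(a_t\|g_t\|)^{p/(p-1)}\le A_{t+1}\langle g_t,y_t-x_{t+1}\rangle$. This proves (A.1). Its terms are nonnegative by convexity and (D).

Convexity of $f$ gives $\psi_t(x^*)\le A_t\tilde f^*+D^p/p$. Together with (A.2), this yields
$$\Phi_t+A_t(\tilde f(x_t)-\tilde f^*)+\frac{2^{-\alpha}}p\|v_t-x^*\|^p\le\frac{D^p}p.$$
Since $\Phi_t=\sum_{i<t}\delta_i\ge0$, the remaining claims follow. ∎
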